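# Optimal Method of Moments for Mixed Topic Models without Rank Conditions or a Known Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed topic model of Giesen et al. couples latent Dirichlet allocation (LDA) with a continuous feature vector, which is a convex combination of topic-specific Gaussians. Its parameters are known to be consistently learnable when the topics are linearly independent, their number is known and at most the continuous dimension, and the Dirichlet concentration is given. We show that these assumptions can be dropped. Apart from one explicit ambiguity, the continuous features alone determine the number of topics and all means, variances, and Dirichlet parameters. This holds even in dimension one and even when topics are repeated. We also determine the minimax rate for estimating all parameters from $n$ documents with $m$ continuous features. It is $\sqrt{m/n}$ for separated topics, and $(m/n)^{1/4}+n^{-1/(2r)}$ if up to $r\ge2$ topics may collide and documents have at least $r$ words. One moment estimator attains all these rates, in polynomial time when the number of topics is bounded.

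## 1 Introduction

Documents that combine text and images call for models in which discrete and continuous features share their topics. [Giesen *et al.*, 2021] obtained such a model by attaching a Gaussian part to LDA [Blei *et al.*, 2001]. With $t\ge2$ topics, a dictionary of size $d$, $l\ge1$ words, and $m\ge1$ continuous features, a document arises as follows.

1. Sample proportions $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_t)$.
2. Sample words $x_1,\dots,x_l$ independently from $Ph=\sum_ih_ip_i$, and encode them as standard unit vectors of $\mathbb R^d$.
3. Sample independent $y_i\sim\mathcal N(\mu_i,\sigma_i^2I_m)$, where $\sigma_i>0$, and set $y=\sum_ih_iy_i$.

We observe the words and $y$. (Word counts become such a sequence when put in random order.) In hyperspectral imaging, the third step is known as the normal compositional model [Stein, 2003].

Building on the spectral methods of [Hsu and Kakade, 2013] and [Anandkumar *et al.*, 2015], Giesen et al. prove that a polynomial-time moment estimator is consistent. They assume that $t\le m$, that the vectors $\theta_i=(p_i,\mu_i)$ are linearly independent, and that $t$ and $\alpha_0=\sum_i\alpha_i$ are known. They use third-order word statistics and give no rate in $n$.

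For plain LDA, the rank condition has since been traded for long documents. With distinct topics, $2t-1$ words suffice when $\alpha_0$ is known [Do *et al.*, 2025], and $2t$ words are sufficient and in general necessary when it is not [Nguyen and Ho, 2026a]. [Jiang, 2026] identifies $\alpha_0$ within the spectral framework. For continuous data, [Nguyen and Ho, 2026b] give separation-dependent rates for a different model, in which each observation comes from a single unit-variance topic. There, one observation per document does not identify $\alpha_0$. [Dharmawan and Chin, 2026] study identifiability and resolution limits of Gaussian models with graded memberships. For ordinary Gaussian location mixtures, the minimax Wasserstein rate is $(m/n)^{1/4}+n^{-1/(4t-2)}$ [Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss *et al.*, 2023]. Unknown variances cause further degeneracy through the heat equation [Ho and Nguyen, 2016].

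We show that the mixed topic model behaves better than these relatives.

- **Identifiability** (Theorem 1). For all $t\ge2$ and $m\ge1$, the law of $y$ determines $t$ and all triples $(\alpha_i,\sigma_i^2,\mu_i)$, up to one explicit exception. If the triples are distinct, a single word per document then determines the $p_i$.
- **Optimal rates** (Theorems 3 and 4). With $t$, $\alpha_0$, and the variances unknown, we find the minimax risk up to constants that do not depend on $n$, $m$, or $d$. Linear dependence between topics does not slow the rate. If all $t$ topics may collide, the exponent of $n$ is $1/(2t)$, compared with $1/(4t-2)$ for mixtures.

The main new tool is an analysis of the generalized Stieltjes transforms of $y$ near the ray along which their zeros accumulate (Lemmas 1–3). Several other ingredients are borrowed. The exponent $1/(2t)$, and its derivation from Newton's identities, appear for equal-weight location mixtures in [Hundrieser *et al.*, 2025]. Deducing stability from linear independence of derivatives follows [Chen, 1995; Heinrich and Kahn, 2018]. Matching moments on a grid follows [Belkin and Sinha, 2010], and the first projection step follows [Doss *et al.*, 2023].

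## 2 Method of Moments

A model is a list $\tau$ of topics $\tau_i=(\alpha_i,\sigma_i^2,\mu_i,p_i)$. We call $(\alpha_i,\sigma_i^2,\mu_i)$ the *signature* of topic $i$. A *group* is a maximal set of indices with equal signatures. Our loss is

$$D(\tau,\tau')=\min\Big\{1,\ \min_\pi\max_i\|\tau_i-\tau'_{\pi(i)}\|\Big\},$$

where $\pi$ ranges over permutations, and $D=1$ if the numbers of topics differ. The moments and their distance are

$$M_{jk}=\mathbb E[x_1\otimes\dots\otimes x_j\otimes y^{\otimes k}]=\mathbb E[(Ph)^{\otimes j}\otimes y^{\otimes k}],\qquad 0\le j\le l,\ k\ge0,$$

$$\rho_N(\tau,\tau')=\sum_{j\le l}\sum_{k\le N}\frac{\|M_{jk}-M'_{jk}\|_F}{k!}.$$

The second expression for $M_{jk}$ makes sense for arbitrary real vectors $p_i$. We allow these, because they arise when data are projected. Data-generating models always have probability vectors $p_i$.

One ambiguity cannot be avoided. The density of $\mathrm{Dir}(\bar\alpha+1,\bar\alpha,\dots,\bar\alpha)$ is $th_1$ times that of $\mathrm{Dir}(\bar\alpha,\dots,\bar\alpha)$, and $th_1$ averages to one over permutations. Hence the two priors generate the same data if all $(\sigma_i^2,\theta_i)$ coincide. In this situation we call the model with the first prior, and any relabeling of it, *redundant*. No distribution is lost by excluding redundant models.

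Fix $T\ge2$ and $R\ge2$. The class $\mathcal K_r(R)$ is defined by four conditions.

- **(A0)** $2\le t\le T$, $\ \alpha_i,\sigma_i^2\in[1/R,R]$, and $\|\mu_i\|,\|p_i\|\le R$.
- **(A1)** Any $r+1$ of the topics have diameter at least $1/R$.
- **(A2)** Any $l+1$ of the signatures have diameter at least $1/R$; or $l\ge3$ and the $t$-th singular value of $(\theta_1,\dots,\theta_t)$ is at least $1/R$.
- **(A3)** After subtracting $1$ from any single $\alpha_i$, the $t$ topics have diameter at least $1/R$.

Condition (A1) is void for $r=T$, and (A2) is void for $l\ge T$. Condition (A3) only keeps us away from redundant models. Every model with $t\le T$, $l\ge3$, and linearly independent $\theta_i$ lies in $\mathcal K_1(R)$ for large $R$. Note that (A2) implies:

- **(A2′)** Each group has at most $l$ members, or else $l\ge3$ and its vectors $p_i$ are affinely independent.

We analyze the moments through univariate models, which have $m=1$ and no words. Their topics are written $\eta_i=(\alpha_i,\mu_i,\lambda_i)$ with $\lambda_i=\sigma_i^{-2}$, and here we also allow $t=1$. Put $a=\sum_i\alpha_i$, $\lambda_I=\sum_{i\in I}\lambda_i$, and $\Lambda=\lambda_{[t]}$. Since $\sum_ih_i^2\sigma_i^2\ge1/\Lambda$, the function $\varphi(\xi)=\mathbb Ee^{-\mathrm i\xi y}$ is bounded by $e^{-\xi^2/(2\Lambda)}$ for real $\xi$. Therefore, for $\operatorname{Re}b>0$,

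$$G_b(w)=\frac{e^{-\mathrm i\pi b/2}}{\Gamma(b)}\int_0^\infty\xi^{b-1}e^{\mathrm iw\xi}\varphi(\xi)\,d\xi\tag{1}$$

is entire in $w$. It equals $\mathbb E(w-y)^{-b}$ when $\operatorname{Im}w>0$. For $\eta=(\alpha,\mu,\lambda)$, let $S_\eta$ be the transform (1) of $\mathcal N(\mu,1/\lambda)$ with $b=\alpha$. The next identity is of a classical type [Van Assche, 1987; Cifarelli and Regazzini, 1990; Soltani and Roozegar, 2012].

**Proposition 1.** $G_a=\prod_{i=1}^tS_{\eta_i}$.

*Proof.* Multiply the $t$ integrals and substitute $\xi_i=\xi h_i$ with $h$ in the simplex. The integral over $h$ produces $\varphi(\xi)/\Gamma(a)$. □

The factorization takes place at the order $b=a$, which is unknown. We will therefore have to control the other orders as well.

## 3 Matching Algorithm

The algorithm reduces both modalities to at most $2T$ dimensions and matches moments there. We write $\Pi_U$ for the orthogonal projection onto $U$. Where fewer than $T$ eigenvectors or singular vectors exist, all of them are taken.

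**Algorithm 1** Projected moment matching

**Input:** $n$ documents, bounds $T$ and $R$. **Output:** a model $\hat\tau$.

Set $N=\lceil\log n\rceil$. Each of Steps 1–3 uses its own third of the data.

1. Let $U_1$ be spanned by the top $T$ eigenvectors of the sample mean of $yy^\top$. Define $V_1$ likewise from $(x_1x_2^\top+x_2x_1^\top)/2$. If $l=1$, set $V_1=\{0\}$.
2. Let the vector $\phi$ list the coordinates of all tensors
$$\Pi_{V_1}x_1\otimes\dots\otimes\Pi_{V_1}x_j\otimes(\Pi_{U_1}y)^{\otimes k}/k!,\qquad 0\le j<l,\ 0\le k\le N,$$
in orthonormal bases of $V_1$ and $U_1$. Enlarge $U_1$ to $U$ by the top $T$ left singular vectors of the sample mean of $(y-\Pi_{U_1}y)\phi^\top$. Enlarge $V_1$ to $V$ in the same way using $x_l\phi^\top$.
3. Compute the empirical moments $\widehat M_{jk}$, $k\le N$, of the data projected onto $V$ and $U$, in orthonormal coordinates.
4. Among the models of $\mathcal K_T(4R)$ on $V\times U$ whose coordinates are multiples of $1/n$, choose one whose moments are closest to $\widehat M$ in $\rho_N$. Return it in the original coordinates, with each $p_i$ projected onto the probability simplex.

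The grid has $n^{O(T^2)}$ points. The tensors have $n^{O(\log T)}$ entries, each an explicit sum of $n^{O(\log T)}$ products of Dirichlet and Gaussian moments. For fixed $T,R,l$, the cost is thus $(d+m)^3n^{O(T^2)}$ arithmetic operations, with matrix decompositions counted as cubic. The algorithm is not told $t$, $\alpha_0$, or $r$.

## 4 Consistency and Rates

We first prove three lemmas on univariate models. They yield identifiability, then a perturbation bound, and finally the guarantee for Algorithm 1.

### 4.1 The Transforms Near Their Zeros

Let $H_\alpha(z)=e^{z^2/4}D_{-\alpha}(z)$, where $D_{-\alpha}$ is the parabolic cylinder function. We use three standard facts [Olver *et al.*, 2010, §§12.2, 12.5, 12.9]:

- $H_\alpha(z)=\Gamma(\alpha)^{-1}\int_0^\infty s^{\alpha-1}e^{-zs-s^2/2}ds$ for $\operatorname{Re}\alpha>0$.
- $H_\alpha(z)=z^{-\alpha}(1+O(|z|^{-2}))$ on closed subsectors of $|\arg z|<3\pi/4$, locally uniformly in $\alpha\in\mathbb C$.
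- $e^{-\mathrm i\pi\alpha/2}H_\alpha(-\mathrm iz)=e^{\mathrm i\pi\alpha/2}H_\alpha(\mathrm iz)-\mathrm i\sqrt{2\pi}\,\Gamma(\alpha)^{-1}e^{-z^2/2}H_{1-\alpha}(z)$.

By the first, $S_\eta(w)=\lambda^{\alpha/2}e^{-\mathrm i\pi\alpha/2}H_\alpha(-\mathrm i\sqrt\lambda(w-\mu))$. The other two then give

$$S_\eta=w^{-\alpha}(f_0+E_\eta f_1),\qquad E_\eta(w)=c_\eta w^{2\alpha-1}e^{-\lambda(w-\mu)^2/2},\qquad c_\eta=-\mathrm i\frac{\sqrt{2\pi}\,\lambda^{\alpha-1/2}}{\Gamma(\alpha)}.\tag{2}$$

Here $f_0$ and $f_1$ are holomorphic in $(w,\eta)$. They equal $1+O(1/|w|)$ on closed subsectors of $-3\pi/4<\arg w<\pi/4$, uniformly in a small complex neighborhood of a given real $\eta$. By Cauchy's estimates, these bounds may be differentiated.

Let $\Omega=\{-\pi/3<\arg w<\pi/8,\ |w|>w_0\}$ with $w_0$ large. Write $E_i=E_{\eta_i}$ and $E_I=\prod_{i\in I}E_i$.

**Lemma 1.** *For $w\in\Omega$ and $\delta$ in a small complex neighborhood of any $\delta_0\ge0$,*

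$$w^aG_{a+\delta}(w)=w^{-\delta}(1+e_\emptyset)+\frac{\Gamma(a)}{\Gamma(a+\delta)}\sum_{\emptyset\ne I\subseteq[t]}(\lambda_Iw)^\delta E_I(w)(1+e_I),$$

*where the $e_I$ are holomorphic in $\delta$ and uniformly $O(1/|w|)$.*

*Proof.* Fix an integer $k>\delta_0$. By Proposition 1 and (2), $G_a=\sum_IF_I$ with $F_I=w^{-a}E_I(1+O(1/|w|))$. Differentiating gives

$$(-\partial)^kF_\emptyset=\frac{\Gamma(a+k)}{\Gamma(a)}w^{-a-k}(1+O(1/|w|)),\qquad(-\partial)^kF_I=(\lambda_Iw)^kw^{-a}E_I\,(1+O(1/|w|))$$

for $I\neq\emptyset$. We claim that on $\Omega$,

$$G_{a+\delta}(w)=\frac{\Gamma(a)}{\Gamma(a+\delta)\Gamma(k-\delta)}\int_0^\infty s^{k-\delta-1}\,(-\partial)^kG_a(w+s)\,ds.$$

For $\operatorname{Im}w>0$, this is the beta integral for $(w+s-y)^{-a-k}$, averaged over $y$. Fubini's theorem applies because the absolute integral grows at most polynomially in $|y|$. By the estimates above, the right side is holomorphic on $\Omega$, so the identity extends to all of $\Omega$.

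Now integrate term by term. For $I=\emptyset$, use the beta integral again, and bound the error using $|w+s|\ge(|w|+s)/2$. For $I\ne\emptyset$,

$$\frac{(-\partial)^kF_I(w+s)}{(\lambda_Iw)^kw^{-a}E_I(w)e^{-\lambda_Iws}}=(1+s/w)^{c_1}e^{c_2s-\lambda_Is^2/2}(1+O(1/|w|))=1+O(s+1/|w|)$$

uniformly in $s\ge0$, with real constants $c_1,c_2$. Since $\operatorname{Re}w\ge|w|/2$, integrating this ratio against $s^{k-\delta-1}e^{-\lambda_Iws}$ gives $\Gamma(k-\delta)(\lambda_Iw)^{\delta-k}(1+O(1/|w|))$. □

**Probing a type.** The *type* of $\eta$ is $(\mu,\kappa)$, where $\kappa=(2\alpha-1)/\lambda$. We order types lexicographically. Distinct topics of the same type have distinct $\lambda$, and

$$E_\eta=c_\eta\exp\big(\lambda[\kappa\log w-(w-\mu)^2/2]\big).\tag{3}$$

To *probe* the type $(\mu,\kappa)$, we put

$$w_q=q-\mathrm i\sqrt{q^2-2\mu q-2\kappa\log q},\qquad w=w_q-\zeta/w_q,$$

and let $q\to\infty$ with $\zeta\in\mathbb R$ fixed. For every topic $\eta_i$,

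$$\log|E_i(w_q)|=\lambda_i[(\mu_i-\mu)q+(\kappa_i-\kappa)\log q]+O(1),\qquad E_i(w)/E_i(w_q)\to e^{\lambda_i\zeta}.$$

Thus $|E_i(w)|$ grows at least like a power of $q$ for larger types, and tends to zero for smaller types. Along a subsequence that does not depend on $\zeta$, the topics of the probed type satisfy

$$1/E_i(w)\to X_i(\zeta)=X_i(0)e^{-\lambda_i\zeta},\qquad X_i(0)\ne0.$$

We take $\zeta$ so large that all $|X_i|<1/2$. Then $|1+E_i|/(1+|E_i|)$ stays away from zero for every topic. We write $X_J=\prod_{i\in J}X_i$.

**Lemma 2.** *Suppose that two univariate models with at least two topics each have the same law, and that $a'\ge a$. Then either they agree up to order, or the first consists of identical topics and the second arises from it by adding $1$ to one $\alpha_i$.*

*Proof.* Let $\delta=a'-a$, so that $G_{a+\delta}=\prod_jS_{\eta'_j}$. If $\delta=0$, first cancel the topics common to both sides, and suppose that some remain. They remain on both sides, because the totals agree.

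Probe the least type that occurs in either model, and let $L,L'$ index the topics of this type. By Lemma 1, after division by factors that do not depend on $\zeta$, the two sides converge to

$$e^{\Lambda\zeta}\sum_{J\subseteq L}(1-\lambda_J/\Lambda)^\delta X_J\qquad\text{and}\qquad e^{\Lambda'\zeta}\prod_{j\in L'}(1+X'_j),$$

where $0^0=1$. Both are nonzero for large $\zeta$, so they are proportional. Letting $\zeta\to\infty$ shows that $\Lambda=\Lambda'$ and

$$\sum_{J\subseteq L}(1-\lambda_J/\Lambda)^\delta X_J=\prod_{j\in L'}(1+X'_j).\tag{4}$$

These are finite sums of exponentials in $\zeta$, so we may compare coefficients. Among the topics indexed by $L$ or $L'$, let $\eta_*$ have the least precision $\lambda_*$, and let $s,s'$ be its multiplicities in the two models. The coefficient of $e^{-\lambda_*\zeta}$ gives

$$s'=s(1-\lambda_*/\Lambda)^\delta.\tag{5}$$

For $\delta=0$, this contradicts the cancellation, and so the models agree.

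Now let $\delta>0$. Since $t\ge2$, equation (5) gives $0<s'<s$. Divide each side of (4) by its fastest decaying nonzero term, and put $Y_i=1/X_i$. On the right, the term proportional to $e^{\lambda_*\zeta}$ is then $s'Y_*$. If $L\ne[t]$, the corresponding term on the left is $s\,(1+\lambda_*/(\Lambda-\lambda_L))^\delta Y_*$, which would give $s'>s$. Hence $L=[t]$, and the left side has become

$$\frac1{s\lambda_*^\delta Y_*}\sum_{I\ne\emptyset}\lambda_I^\delta\prod_{i\in I}Y_i.$$

The relevant sets have $\lambda_I=2\lambda_*$. Pairs of copies of $\eta_*$ contribute $(s-1)2^{\delta-1}Y_*$. A singleton $\{j\}$ contributes a purely imaginary multiple of $Y_*$, because $Y_j/Y_*^2=c_{\eta_j}/c_{\eta_*}^2$ by (3). Therefore $s'=(s-1)2^{\delta-1}$, and $s'\le s-1$ forces $\delta\le1$. Using (5) and $\Lambda\ge s\lambda_*$,

$$s-1\ge s'\ge s(1-1/s)^\delta\ge s-1.$$

Equality gives $\delta=1$ and $\Lambda=s\lambda_*$, so the first model consists of identical topics. Adding $1$ to one of its $\alpha_i$ preserves its law. By the case $\delta=0$, the result is the second model. □

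The next lemma is the infinitesimal counterpart. It rules out every relation of the heat-equation kind, including relations that involve the unknown order. Let $\dot G=\partial_bG_b|_{b=a}$, and let $\partial^\beta$ denote derivatives in $(\alpha,\mu,\lambda)$.

**Lemma 3.** *Let $\nu_1,\nu_2,\dots$ be the distinct topics of a univariate model with $t\ge2$. Suppose that a finite relation*

$$c\,\dot G/G_a=\sum_g\sum_{\beta\ne0}c_{g\beta}\,\partial^\beta\log S_{\nu_g}\tag{6}$$

*holds between meromorphic functions of $w$. Then $c$ and all $c_{g\beta}$ vanish.*

*Proof.* Differentiate Lemma 1 at $\delta=0$. Along any probe, with $\psi=\Gamma'/\Gamma$,

$$\frac{\dot G}{G_a}=\log w-\psi(a)+\frac{\psi(a)-2\log w+\sum_{I\ne\emptyset}E_I\log\lambda_I}{\prod_i(1+E_i)}+o(1)=O(\log q).\tag{7}$$

By (2), $\log S_\eta=-\alpha\log w+\log f_0+\Psi(Q)$, where $\Psi(Q)=\log(1+e^Q)$ and $Q=\log(E_\eta f_1/f_0)$. Define the scales $s_\beta=(\log w)^{\beta_1}w^{\beta_2+2\beta_3}$. Then

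$$\partial_\alpha Q\sim2\log w,\qquad\partial_\mu Q\sim\lambda w,\qquad\partial_\lambda Q\sim-w^2/2,\qquad\partial^\beta Q=o(s_\beta)\ \text{ for }|\beta|\ge2.$$

All derivatives of $\Psi$ are polynomials in $1/(1+e^{-Q})$, so they converge along a probe. By the chain rule, $\partial^\beta\log S_\eta/s_\beta$ converges too. If $\eta$ is not of the probed type, the limit does not depend on $\zeta$. If it is, the limit is

$$\text{const}+2^{\beta_1}\lambda^{\beta_2}(-\tfrac12)^{\beta_3}\sum_{j\ge1}(-j)^{|\beta|-1}(-X(\zeta))^j.\tag{8}$$

*Step 1: reduction to first derivatives in $\alpha$.* Suppose that some $c_{g\beta}\ne0$, and let $\bar s$ be the fastest growing scale $s_\beta$ among these terms. Assume that $c=0$ or $\bar s\ne\log w$. Probe the type of a topic at which $\bar s$ occurs, and divide (6) by $\bar s$. The left side tends to zero by (7). By (8),

$$\sum_g\sum_{j\ge1}Z_g(j)(-X_g(\zeta))^j$$

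is constant in $\zeta$, where $g$ runs over the probed type and the $Z_g$ are polynomials. The pair $(s_\beta,|\beta|)$ determines $\beta$, so not all $Z_g$ vanish.

Among the $g$ with $Z_g\ne0$, take the one with the least $\lambda_g$. For a large prime $j$, the number $j\lambda_g$ is not an integer multiple of a larger $\lambda_{g'}$, since otherwise $j$ would be the reduced numerator of $\lambda_{g'}/\lambda_g$. So $e^{-j\lambda_g\zeta}$ has a nonzero coefficient. This contradicts the uniqueness of the coefficients of an absolutely convergent Dirichlet series.

It remains to exclude relations $\dot G/G_a=\sum_gc_g\,\partial_\alpha\log S_{\nu_g}$.

*Step 2: first derivatives in $\alpha$.* Probe the least type, let $L$ index its topics, and put $X_g=0$ for the other types. We have

$$\partial_\alpha\log S_\eta=-\log w+\frac{2\log w+\partial_\alpha\log c_\eta}{1+e^{-Q}}+o(1).\tag{9}$$

Divide the relation by $\log w$ and use (7) and (9). This gives

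$$1-2\prod_{i=1}^t\frac{X_i}{1+X_i}=\sum_gc_g\Big(1-\frac{2X_g}{1+X_g}\Big).$$

Letting $\zeta\to\infty$ shows that $\sum_gc_g=1$. The product is $O(e^{-\Lambda\zeta})$, whereas the $\lambda_g$ of the least type are distinct and, since $t\ge2$, smaller than $\Lambda$. Hence $c_g=0$ for all topics of the least type. In particular, $L\ne[t]$.

Now subtract $\log w$ from the relation. By (9), the right side tends to a constant. By (7), the left side tends to

$$-\psi(a)+\frac{\sum_{J\subseteq L}X_J\log(\Lambda-\lambda_J)}{\prod_{i\in L}(1+X_i)}=-\psi(a)+\log\Lambda+s\log(1-\lambda_*/\Lambda)X_*+o(X_*).$$

The expansion is for $\zeta\to\infty$, with $\lambda_*$ the least precision in $L$ and $s$ its multiplicity. This function is not constant, a contradiction. □

### 4.2 Identifiability

For a unit vector $u\in\mathbb R^m$ and $v\in\mathbb R^d$, the variable $\langle u,y\rangle+\epsilon\langle v,Ph\rangle$ follows the univariate model with topics

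$$\eta_i(\epsilon)=\big(\alpha_i,\ \langle u,\mu_i\rangle+\epsilon\langle v,p_i\rangle,\ \sigma_i^{-2}\big).$$

At $\epsilon=0$, and for $j\le l$, this model satisfies

$$\partial_\epsilon^j\varphi(\xi)=\sum_k\frac{(-\mathrm i\xi)^{j+k}}{k!}\langle M_{jk},v^{\otimes j}\otimes u^{\otimes k}\rangle,\qquad\partial_\epsilon^j\log G_{\alpha_0}=\sum_i\langle v,p_i\rangle^j\,\partial_\mu^j\log S_{\eta_i(0)}.\tag{10}$$

Call $u$ *separating* if $\langle u,\cdot\rangle$ is injective on the set of means under consideration. Such vectors are dense in the sphere.

**Theorem 1.** *Let $\tau,\tau'$ be models with any numbers $t,t'\ge2$ of topics.*

*(a) If all $M_{0k}$ agree, then $t=t'$ and the signatures agree up to order, with one exception: one model has $t$ equal signatures, and those of the other arise by adding $1$ to one $\alpha_i$.*

*(b) Suppose that the signatures agree. Then all $M_{jk}$ agree if and only if $\sum_{i\in g}p_i^{\otimes j}=\sum_{i\in g}p_i'^{\otimes j}$ for every group $g$ and all $j\le l$.*

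*(c) Suppose that both models satisfy (A2′), and that neither is redundant or $\alpha_0=\alpha_0'$. If all $M_{jk}$ agree, then $\tau=\tau'$ up to order.*

*Proof.* (a) The law of $y$ is sub-Gaussian and hence determined by its moments. Apply Lemma 2 along a separating $u$.

(b) By (10) and the injectivity of (1), the moments agree exactly when the $\epsilon$-derivatives of $\log G_{\alpha_0}$ agree up to order $l$, for all $v$ and all separating $u$. By Lemma 3, this says that the sums $\sum_{i\in g}\langle v,p_i\rangle^j$ agree.

(c) Suppose first that the exception in (a) occurs, with $\alpha_1'=\alpha_1+1$. Then $\alpha_0\ne\alpha_0'$. Also, $\tau$ has a single group, so (A2′) forces $l\ge2$. Given $h$, the vector $y$ has law $\mathcal N(\mu,\sigma^2\|h\|^2I)$ in both models. Hence the ratios

$$\mathbb E[(Ph)^{\otimes j}\|h\|^{2k}]\,/\,\mathbb E\|h\|^{2k}$$

agree. As $k\to\infty$, the weight $\|h\|^{2k}$ concentrates the prior on the vertices of the simplex. The limit is uniform for $\tau$. For $\tau'$, the extra factor $th_1$ selects the first vertex. Thus $\frac1t\sum_ip_i^{\otimes j}=p_1'^{\otimes j}$ for $j=1,2$, so all $p_i$ are equal. Then $P'h$ has zero covariance as well, and $\tau'$ is redundant. This is a contradiction.

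So the signatures agree, and (b) applies. If $|g|\le l$, Newton's identities along a generic direction show that the $p_i$ and the $p_i'$, $i\in g$, agree up to order.

Otherwise $l\ge3$ and the $p_i$, $i\in g$, are affinely independent. Applying (b) to squares of affine functions shows that the $p_i'$ lie in their affine hull. Let $O_{ik}$ be the $k$-th barycentric coordinate of $p_i'$. By (b), $O^\top O=I$ and $\sum_iO_{ik}^3=1$ for all $k$. Hence $O$ is a permutation matrix. □

Some condition like (A2′) is necessary. Two different lists of $s$ points on a segment can share their first $s-1$ power sums (see Section 5). By (b), a group of size $s$ therefore needs $s$ words in general.

### 4.3 Perturbation Bound

We use two classical results.

- The polynomials in $s$ vector variables that are invariant under permuting the vectors are generated by the power sums of degree at most $s$ [Weyl, 1939; Rydh, 2007].
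- If two monic polynomials of degree $s$ have bounded coefficients that differ by at most $\Delta$, their roots can be matched within $O(\Delta^{1/s})$. This is Ostrowski's theorem [Bhatia, 1997, Chapter VIII].

**Theorem 2.** *Fix $d,m,l,r,T,R$. There are constants $N_0$ and $C$ with the following property. Let $\tau$ satisfy (A0)–(A2), and let $\tau'$ satisfy (A0) and (A2). If both satisfy (A3), or if $\alpha_0=\alpha_0'$, then*

$$D(\tau,\tau')^r\le C\rho_{N_0}(\tau,\tau').$$

*Proof.* Otherwise there are such pairs with $D(\tau^q,\tau'^q)^r>q\,\rho_q(\tau^q,\tau'^q)$ for $q=1,2,\dots$. Pass to a subsequence along which the numbers of topics are constant and both models converge. The hypotheses are closed conditions, and all moments of the two limits agree. By Theorem 1(c), after relabeling, both sequences have the same limit $\tau^0$.

*Power sums.* A *block* is a maximal set of indices with equal topics in $\tau^0$. Blocks have size at most $r$ by (A1), and each group of $\tau^0$ is a union of blocks. Let $\mathcal A$ be the algebra of polynomials in $\tau$ that are invariant under permutations within blocks. It is generated by

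$$\omega_{B,\gamma}(\tau)=\sum_{i\in B}(\tau_i-\tau_i^0)^\gamma,\qquad1\le|\gamma|\le|B|,$$

where $B$ is a block and $\gamma$ is a multi-index. Let $\Delta_q=\max_{B,\gamma}|\omega_{B,\gamma}(\tau^q)-\omega_{B,\gamma}(\tau'^q)|$.

A random choice shows that some unit vector $e$ satisfies $|\langle e,\tau_i^q-\tau_j'^q\rangle|\ge c\|\tau_i^q-\tau_j'^q\|$ for all $i,j$, with $c>0$ independent of $q$. Project each block onto $e$, and apply Newton's identities and Ostrowski's theorem. This gives $D(\tau^q,\tau'^q)^r=O(\Delta_q)$. Consequently,

$$\Delta_q>0\qquad\text{and}\qquad\rho_q(\tau^q,\tau'^q)/\Delta_q\to0.\tag{11}$$

*A derivation.* Along a further subsequence, the limit

$$\mathcal Df=\lim_q\frac{f(\tau^q)-f(\tau'^q)}{\Delta_q}$$

exists for all generators and is nonzero for one of them. It then exists on all of $\mathcal A$ and obeys the Leibniz rule $\mathcal D(ff')=f(\tau^0)\mathcal Df'+f'(\tau^0)\mathcal Df$.

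An invariant that is homogeneous of degree greater than $r$ in $\tau-\tau^0$ is a combination of products of at least two generators, so $\mathcal D$ annihilates it. We extend $\mathcal D$ to invariant analytic germs at $\tau^0$ by applying it to their Taylor polynomials of degree $r$. The extension is a finite linear combination of partial derivatives at $\tau^0$. It still obeys the Leibniz rule, and hence the chain rule for analytic functions of invariant germs.

Each entry of $M_{jk}$ is an element of $\mathcal A$ divided by $\alpha_0(\alpha_0+1)\cdots(\alpha_0+j+k-1)$. By the quotient rule, the limit formula holds for these entries too. So (11) gives $\mathcal DM_{jk}=0$ for all $j\le l$ and all $k$. We show that this forces $\mathcal D$ to vanish on all generators.

*Applying Lemma 3.* Fix $v$, and fix $u$ separating for $\tau^0$. The function $\varphi$ is holomorphic in $(\xi,\epsilon,\tau)$. For real $\xi$ it is $O(e^{-c\xi^2})$, uniformly for complex $(\epsilon,\tau)$ near $(0,\tau^0)$. Thus $\mathcal D$ commutes with the series in (10) and with the integral (1). It follows that $\mathcal DG_b(w)=O(\epsilon^{l+1})$ for every fixed order $b$.

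In Proposition 1, the order $\alpha_0$ varies with $\tau$. Writing $a$ for its value at $\tau^0$, the Leibniz and chain rules give, away from the zeros of $G_a$,

$$\mathcal D\sum_i\log S_{\eta_i(\epsilon)}(w)=(\mathcal D\alpha_0)\,\frac{\dot G(w)}{G_a(w)}+O(\epsilon^{l+1}).\tag{12}$$

For a group $g$ of $\tau^0$, let $\nu_g$ be the common value of its $\eta_i(0)$ at $\tau^0$. The $\nu_g$ are distinct. The functional

$$\mathcal D_{g,j}f=\mathcal D\sum_{i\in g}\langle v,p_i\rangle^jf(\eta_i(0))$$

is a differential operator with constant coefficients, evaluated at $\nu_g$. For $j=0$ it has no constant term. At $\epsilon=0$, equation (12) and Lemma 3 give $\mathcal D\alpha_0=0$ and $\mathcal D_{g,0}=0$. For $1\le j\le l$, the coefficient of $\epsilon^j$ in (12) now reads

$$\sum_g\mathcal D_{g,j}\,\partial_\mu^j\log S=0.$$

Lemma 3 gives $\mathcal D_{g,j}\partial_\mu^j=0$, and hence $\mathcal D_{g,j}=0$. Take for $f$ the monomials in $\alpha,\mu,1/\lambda$, and vary $u$ and $v$. We obtain

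$$\mathcal D\sum_{i\in g}F(\tau_i)=0\quad\text{for every polynomial $F$ of degree at most $l$ in $p$.}\tag{13}$$

*From groups to blocks.* If $|g|\le l$, the sums in (13) generate all symmetric polynomials of the topics in $g$. So (13) holds for every polynomial $F$. Given a block $B\subseteq g$ with topic $\tau^0_B$, choose $F$ to agree up to order $r$ with $(\,\cdot-\tau^0_B)^\gamma$ at $\tau_B^0$, and with zero at the topics of the other blocks. This gives $\mathcal D\omega_{B,\gamma}=0$.

If $|g|>l$, then (A2′) gives $l\ge3$, the blocks in $g$ are singletons, and there are affine functions $b_k$ with $b_k(p_i^0)=\mathbf 1\{i=k\}$ for $i,k\in g$. Apply (13) to $F=b_k(p)^2(\,\cdot-\tau_k^0)^\gamma$ with $|\gamma|=1$. The Leibniz rule gives $\mathcal D\omega_{\{k\},\gamma}=0$.

Hence $\mathcal D$ vanishes on all generators, a contradiction. □

### 4.4 Rates

From now on, $c$ and $C$ denote positive constants that depend only on $T$, $R$, and $l$. Put

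$$\varepsilon_1=\min\big\{1,\sqrt{m/n}\big\},\qquad\varepsilon_r=\min\big\{1,\ (m/n)^{1/4}+n^{-1/(2r)}\big\}\quad(r\ge2).$$

Values $r>l$ need not be considered, since (A2) already implies (A1) with $r=l$.

**Theorem 3.** *For all $d,m\ge1$, $n\ge3$, and $1\le r\le\min\{l,T\}$, the output of Algorithm 1 satisfies*

$$\sup_{\tau\in\mathcal K_r(R)}\mathbb E\,D(\hat\tau,\tau)\le C\varepsilon_r.$$

*In particular, the number of topics is recovered with probability at least $1-C\varepsilon_r$.*

*Proof.* Since $D\le1$, we may assume that $n\ge m$ and that $n$ exceeds any given constant. We use Theorem 2 only in dimensions at most $2T+1$. Its constants therefore do not depend on $d$ or $m$, and we may assume $N\ge N_0$.

Let $\tau^{(1)}$ and $\tilde\tau$ be the projections of $\tau$ onto $V_1\times U_1$ and $V\times U$. Let $e_1$ and $e$ be the largest displacements of a topic under these projections. If $l=1$, let $e_1$ measure the signatures only. Write $A=(\mu_1,\dots,\mu_t)$.

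*Step 1.* Up to a multiple of the identity, $\mathbb Eyy^\top$ equals $\Sigma=A\,\mathbb E[hh^\top]A^\top$, which has rank at most $T$. Moreover,

$$\mathbb E[hh^\top]\succeq\frac{\operatorname{diag}(\alpha_1,\dots,\alpha_t)}{\alpha_0(\alpha_0+1)}\succeq cI.$$

The vector $y$ has bounded sub-Gaussian norm. Hence the spectral error $\Delta$ of its sample second moment satisfies $\mathbb E\Delta\le C\sqrt{m/n}$ [Vershynin, 2012, Remark 5.40]. By Weyl's inequality, $z^\top\Sigma z\le2\Delta$ for unit vectors $z\perp U_1$. Thus $\|\mu_i-\Pi_{U_1}\mu_i\|^2\le C\Delta$. For $l\ge2$ the same argument applies to the words, where even the Frobenius error has mean $O(n^{-1/2})$. We conclude that

$$\mathbb Ee_1^2\le C\sqrt{m/n}.$$

If $r\ge2$, then $l\ge2$ and $e\le e_1$, so $\mathbb Ee\le C(m/n)^{1/4}$.

*Step 2.* Let $r=1$, and condition on the first third of the data. Except with probability $C\sqrt{m/n}$, the error $e_1$ is so small that $\tau^{(1)}$ satisfies (A0)–(A2) with $2R$ in place of $R$. (For $l=1$, (A1) follows from (A2).) We claim that in this case the $t$-th singular value of $W=\mathbb E[h\phi^\top]$ is at least $c$.

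Let $z\in\mathbb R^t$ be a unit vector. Append the coordinate $sz_i$ to the $i$-th word vector of $\tau^{(1)}$, and compare the result with the model for $s=0$. For small $s>0$, their distance $D$ is at least $s/\sqrt T$. The entries of $M_{jk}/k!$ that involve the new coordinate exactly once are entries of $sW^\top z$. All other entries change by $O(s^2)$. The two models have the same $\alpha_0$, so Theorem 2 gives

$$s/\sqrt T\le Cs\|W^\top z\|+O(s^2).$$

Letting $s\to0$ proves the claim.

Given $h$, the Gaussian noise orthogonal to $U_1$ and the word $x_l$ are independent of $\phi$. The two matrices in Step 2 of the algorithm therefore have expectations $(I-\Pi_{U_1})AW$ and $PW$, both of rank at most $T$. Since $\|\phi\|\le l\exp\|\Pi_{U_1}y\|$, we have $\mathbb E\|\phi\|^4\le C$. So both sample means have expected Frobenius error at most $C\sqrt{m/n}$.

By Weyl's inequality for singular values, $\|(I-\Pi_U)AW\|$ and $\|(I-\Pi_V)PW\|$ are at most twice these errors. The claim lets us remove the factor $W$ at the cost of a constant. Together with Step 1, we have shown for every $r$ that

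$$\mathbb E\min\{e,1\}\le C\varepsilon_r.\tag{14}$$

*Steps 3 and 4.* Condition on $U$ and $V$. By (14), we have $\tilde\tau\in\mathcal K_r(2R)$ except with probability $C\varepsilon_r$. The empirical moments are unbiased for those of $\tilde\tau$, and $\mathbb E\|\Pi_Uy\|^{2k}\le C^kk!$. Hence

$$\mathbb E\rho_N(\widehat M,\tilde\tau)\le\frac C{\sqrt n}\sum_k\frac{C^k}{\sqrt{k!}}=O(n^{-1/2}).$$

The function $\mathbb E[(Ph)^{\otimes j}e^{\langle u,y\rangle}]$ is entire in $u$ and holomorphic in the parameters near the compact convex set defined by (A0) for fixed $t$. Cauchy's estimates show that $\rho_N$ is Lipschitz in the parameters, uniformly in $N$. The grid point nearest to $\tilde\tau$ lies in $\mathcal K_T(4R)$ and is therefore a candidate at $\rho_N$-distance at most $C/n$ from $\tilde\tau$. So the minimizer $\bar\tau$ satisfies

$$\rho_N(\bar\tau,\tilde\tau)\le2\rho_N(\widehat M,\tilde\tau)+C/n.$$

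Theorem 2, applied with $4R$, and Jensen's inequality give $\mathbb ED(\bar\tau,\tilde\tau)\le Cn^{-1/(2r)}$. Now add (14). The final projection onto the simplex does not increase the error. □

## 5 Optimality

Matching lower bounds come from explicit families of models. The divergence calculation follows the moment-matching method of [Wu and Yang, 2020; Doss *et al.*, 2023]. For Le Cam's two-point method and Fano's inequality, see [Tsybakov, 2009].

**Theorem 4.** *For all $d,m,n\ge1$ and $1\le r\le\min\{l,T\}$, every estimator $\hat\tau$ satisfies*

$$\sup_{\tau\in\mathcal K_r(R)}\mathbb E\,D(\hat\tau,\tau)\ge c\,\varepsilon_r.$$

*This holds even if all parameters other than the means are known.*

*Proof.* Take all $\alpha_i=1$ and all $p_i$ equal, so that the words carry no information. Let $0<\epsilon\le1/2$. For $m$ above an absolute constant, fix a set $\mathcal U$ of at least $e^{cm}$ unit vectors with $\|u\pm u'\|\ge1$ for distinct members.

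*The case $r=1$.* Let $t=2$, $(\sigma_1^2,\sigma_2^2)=(1,2)$, $\mu_1=\epsilon u$, and $\mu_2=0$. These models lie in $\mathcal K_1(R)$. Even if $h$ is revealed, their pairwise Kullback–Leibler divergences are at most $2\epsilon^2$. Choose $\epsilon=c\,\varepsilon_1$ and apply Fano's inequality over $\mathcal U$. For bounded $m$, use the two points $\pm u$ instead.

*The case $r\ge2$.* Let $t=r$, $\sigma_i=1$, and $\mu_i=\epsilon b_iu$, where $\sum_ib_i=0$ and $|b_i|\le1$. These models lie in $\mathcal K_r(R)$. Reveal the entries of $h$ without their order, which can only increase divergences.

Given this information, $y$ has the density $f_b$ of the mixture $\mathcal N(\epsilon Z_bu,\|h\|^2I)$, where $Z_b=\sum_ib_ih_{\pi(i)}$ and $\pi$ is a uniform permutation. We have $\|h\|^2\ge1/r$, $|Z_b|\le1$, and $\mathbb EZ_b=0$. Jensen's inequality gives $f_b\ge e^{-r/2}f_0$. Expanding in Hermite polynomials,

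$$\chi^2(f_b\,\|\,f_{b'})\le e^{r/2}\int\frac{(f_b-f_{b'})^2}{f_0}=e^{r/2}\sum_{k\ge1}\frac{\epsilon^{2k}\,(\mathbb EZ_b^k-\mathbb EZ_{b'}^k)^2}{k!\,\|h\|^{2k}}.\tag{15}$$

Note that $\mathbb EZ_b^k$ is a symmetric polynomial of degree $k$ in $b$.

First take $b_i=\cos(2\pi i/r)$ and $b_i'=\cos((2i+1)\pi/r)$. With multiplicities, these are the points at which the $r$-th Chebyshev polynomial equals $1$ and $-1$, respectively. The two lists are different, have sum zero, and share their power sums up to degree $r-1$. So (15) is at most $C\epsilon^{2r}$, while the models are at distance at least $c\epsilon$. The two-point method gives the lower bound $cn^{-1/(2r)}$.

Next take $b=(1,-1,0,\dots,0)$ and $b'=0$. Then (15) is at most $C\epsilon^4$ for every $u$, and $f_0$ does not depend on $u$. The models for different $u\in\mathcal U$ are at distance at least $\epsilon$. Fano's inequality gives the lower bound $c\min\{1,(m/n)^{1/4}\}$. For bounded $m$, this term is already dominated by $n^{-1/(2r)}$. □

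## 6 Conclusions

Learning the mixed topic model requires neither linearly independent topics, nor as many continuous features as topics, nor knowledge of $t$ or $\alpha_0$. Theorems 3 and 4 sharpen consistency to the minimax rate in the sample size and the dimension, and Algorithm 1 adapts to the number of colliding topics.

Two limitations remain. The constants in Theorems 2 and 3 come from a compactness argument and are not explicit. Also, the running time is polynomial only for bounded $T$, so the spectral method remains the faster choice where its assumptions hold. Some exponential dependence on $T$ is unavoidable in our generality: by Theorem 4, for fixed $l\ge T$, accuracy $\epsilon$ requires order $\epsilon^{-2T}$ documents.
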